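# Monotone Missing Data in Randomized Orders: How Many Orders Lift the Curse?

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ variables are measured in a fixed order and dropout is permanent, allowing dropout to depend on a later variable makes the joint distribution nonidentifiable. We determine how far this negative result extends when each subject is randomly assigned one of several orders. We consider finite-valued variables with an unrestricted positive joint distribution, and assume that the order changes the odds of dropping out at a measurement only by a constant factor. We give a necessary and sufficient condition for identifiability. If the odds at each measurement depend on an unknown set of at most $d$ other variables, where $d\ge 2$ is fixed, then $\Theta(\log\log n)$ orders are necessary and sufficient. We then study the coverage of a design. For a known dependence structure and odds unaffected by the order, coverage is the worst-case fraction of information retained in the limit of rare dropout. Any fixed positive coverage below $2^{-d}$ costs $\Theta(\log\log n)$ orders, any fixed coverage in $[2^{-d},1/(d+1))$ costs $\Theta(\log n)$ orders, and the optimum $1/(d+1)$ costs polynomially many. Finally, a three-variable example shows that if the order may change the odds arbitrarily, even using every order does not guarantee identifiability.

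## 1 Introduction

Many studies take their measurements one after another and lose a subject for good at the first refusal. A respondent who abandons a questionnaire answers none of the remaining questions, and a participant who misses one stage of a health examination is not invited to the next. The resulting missing data pattern is monotone. Unlike in a longitudinal study, the order of the measurements is often chosen by the investigator.

Graphical models describe when such losses can be corrected. Without monotonicity, the joint distribution is identifiable if the response indicators do not affect each other and no variable affects its own indicator (Mohan et al., 2013). Nabi et al. (2020) gave a complete criterion for the full law, and Guo and Nabi (2026) give a recent identification algorithm. Tikka and Karvanen (2025) showed that monotonicity creates a further obstruction, the *self-censoring path*: if a variable affects the response to an earlier measurement, its distribution is not identifiable. An investigator with a single order must therefore place every cause of dropout before the measurement that it affects. This requires knowing the causes, and it is impossible when they form a cycle.

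A natural response is to use different orders for different subjects. Survey methodologists randomize the placement of questions to study break-off (e.g., Plutowski and Zechmeister, 2024). Other design-based remedies for nonignorable missingness include refreshment samples (Hirano et al., 2001) and instruments for nonresponse (Tchetgen Tchetgen and Wirth, 2017). We are not aware of earlier bounds on the number of orders needed for identification.

We show exactly how far the obstruction of Tikka and Karvanen extends to several orders, assuming that the dropout odds in different orders are proportional. The laws are identifiable if and only if each measurement comes after all causes of its dropout in at least one order. The analyst need not know what the causes are, or which order is the right one. This connects identification to the suitable permutations of Dushnik (1950), whose minimum number is known to be doubly logarithmic in the number of variables (Spencer, 1972).

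Identifiability alone does not say how informative a design is. We therefore show that the worst-case loss of information is governed by the *fraction* of subjects for whom a measurement comes after its causes. We determine the growth of the number of orders needed for every value of this fraction below the optimum, and find a sharp threshold at $2^{-d}$, where $d$ bounds the number of causes. The closest combinatorial results concern min-wise independent permutations (Broder et al., 2000; Alon et al., 2007) and partial shattering (Girão et al., 2024). We adapt known techniques on the two sides of the threshold. At the threshold itself we use a packing of self-dual cones.

Sections 2 and 3 define the designs and the models. Section 4 characterizes identifiability, and Section 5 contains the results on information. Section 6 shows that the restriction on order effects cannot simply be dropped, and Section 7 discusses limitations. Proofs are given in the appendices.

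## 2 Notation and Definitions

The measurements, called *items*, are indexed by $[n]=\{1,\dots,n\}$. Bold letters denote vectors, and $\mathbf x_S$ is the subvector indexed by $S\subseteq[n]$. An *order* $\sigma$ is a linear order of $[n]$, and $\operatorname{pre}_\sigma(i)$ is the set of items strictly before $i$.

A *dependence graph* $\mathcal D$ is a directed graph on $[n]$ in which cycles and loops are allowed. The parents of $i$ form the set $P_i$. For $1\le d<n$, the class $\mathfrak D_{n,d}$ consists of the graphs with $i\notin P_i$ and $|P_i|\le d$ for all $i$.

**Definition 1.** A *design* $\lambda$ is a probability distribution on orders. Its *size* is the number of orders with positive probability. For an item $i$ and a set $A$, let
$$\rho(i,A)=\lambda\{\sigma: A\subseteq \operatorname{pre}_\sigma(i)\}.$$
The *coverage* of $\mathcal D$ and the *$d$-coverage* of the design are
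$$\rho(\lambda,\mathcal D)=\min_i\rho(i,P_i),\qquad \rho_d(\lambda)=\min_{\mathcal D\in\mathfrak D_{n,d}}\rho(\lambda,\mathcal D)=\min_{|A|=d,\ i\notin A}\rho(i,A).$$

Exactly one of any $d+1$ items comes last among them, so $\rho_d\le 1/(d+1)$. The uniform distribution on all orders attains this bound. Once a design is fixed, we consider only its orders of positive probability.

## 3 Missing Data Models with Randomized Orders

Item $i$ has a true value $X_i^{(1)}$ in a fixed finite set with at least two elements, and a response indicator $R_i$. The observed proxy $X_i$ equals $X_i^{(1)}$ if $R_i=1$ and is missing otherwise. The *target law* $p(\mathbf x)=p(\mathbf X^{(1)}=\mathbf x)$ is strictly positive and otherwise unrestricted.

Each subject receives a recorded order $\Sigma\sim\lambda$, independently of $\mathbf X^{(1)}$, and attempts the items in that order. A subject with values $\mathbf x$ who reaches item $i$ under order $\sigma$ responds with probability
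$$\pi_{i\sigma}(\mathbf x)=\frac1{1+o_{i\sigma}(\mathbf x)},$$
where the *dropout odds* $o_{i\sigma}(\mathbf x)\in(0,\infty)$ depend on $\mathbf x$ only through $\mathbf x_{P_i}$. Otherwise the subject *stops at $i$*, and $R_i$ and all later indicators are zero. The *full law* is $p(\Sigma,\mathbf X^{(1)},\mathbf R)$ and the *observed data law* is $p(\Sigma,\mathbf X,\mathbf R)$.

Each order thus gives a missing data DAG in the sense of Tikka and Karvanen (2025). It has the edges $X_j^{(1)}\to R_i$ for $j\in P_i$, and monotone edges between consecutive indicators. It contains a self-censoring path or edge exactly when $P_i\not\subseteq\operatorname{pre}_\sigma(i)$ for some $i$. It remains to say how the orders are related.

**Definition 2.** The *free model* for $\mathcal D$ consists of all laws described above. The *proportional model* consists of those with
$$o_{i\sigma}(\mathbf x)=c_{i\sigma}\,g_i(\mathbf x_{P_i})$$
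for some positive constants $c_{i\sigma}$ and positive functions $g_i$. The *stable model* further requires that every $c_{i\sigma}=1$.

The three models coincide for a single order. The unknown constants $c_{i\sigma}$ allow, for instance, fatigue to raise the odds of dropout when an item is placed late.

A quantity is *identifiable* in a set of laws if any two members with the same observed data law agree on it. An unknown dependence graph is represented by the union of the models over a class of graphs.

## 4 Identifiability Gained under Randomization

As an example, consider an examination that consists of a fitness test (item 1) and a memory test (item 2). People with poor memory tend to forget the fitness appointment, and people with poor fitness tend to decline the trip to the memory clinic. Thus $P_1=\{2\}$ and $P_2=\{1\}$, and each of the two possible orders contains a self-censoring path.

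Suppose that both orders are used and that the model is stable. The order $12$ gives
$$g_2(x_1)=\frac{p(X_1=x_1,R_2=0\mid\Sigma=12)}{p(X_1=x_1,R_2=1\mid\Sigma=12)},$$
and the order $21$ gives $g_1(x_2)$ in the same way. Hence
$$p(\mathbf x)=p(\mathbf X=\mathbf x\mid\Sigma=12)\,(1+g_1(x_2))\,(1+g_2(x_1))$$
is identifiable.

This derivation uses the graph to select an order for each item. When the graph is unknown, two candidate graphs may select different orders and produce different formulas. The next theorem shows that two such candidates cannot both fit the data and yet disagree.

**Theorem 1.** *Let $\lambda$ be a design and $\mathfrak D$ any class of dependence graphs. In the union of the proportional models over $\mathfrak D$, the following are equivalent.*

1. *The full law is identifiable.*
2. *The target law is identifiable.*
3. *$\rho(\lambda,\mathcal D)>0$ for every $\mathcal D\in\mathfrak D$.*

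*The same holds for the union of the stable models.*

For a design of size one, condition 3 is the absence of self-censoring paths and edges. With several orders, it is not enough that each parent of $i$ precedes $i$ in some order. All parents must do so in the same order.

The theorem turns the size of an identifying design into a known combinatorial parameter. The *dichromatic number* of a directed graph is the least number of parts in a partition of its vertices into sets that induce no directed cycle (Neumann-Lara, 1982). *Dushnik's number* $N(n,s)$ is the least number of orders such that every member of every $s$-element set comes last within that set in some order (Dushnik, 1950).

**Corollary 1.** *In the proportional or stable model, the smallest design that identifies the target law, or the full law, has size*

1. *the dichromatic number of $\mathcal D$, if $\mathcal D$ is known and has no loops;*
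2. *$N(n,d+1)$, if it is only known that $\mathcal D\in\mathfrak D_{n,d}$.*

*For $\mathcal D\in\mathfrak D_{n,d}$, the first number is at most $d+1$.*

For $d=1$, an order and its reverse suffice. For fixed $d\ge2$, Spencer (1972), using a construction of Hajnal, proved that $N(n,d+1)=\Theta(\log\log n)$. Nonidentifiability therefore survives any bounded number of orders when $n$ is large and the graph is unknown.

The required numbers are nevertheless small. For $d=2$, the orders $2341$, $1342$ and $1243$ suffice for four items. By the results of Hoşten and Morris (1999), four orders suffice exactly up to $12$ items, five up to $81$, and six up to $2646$.

## 5 Information and the Number of Orders

We now compare a design with an ideal study in which all missing values are later recovered. For two laws $p$ and $p'$, let $H^2_{\rm full}$ and $H^2_{\rm obs}$ be the squared Hellinger distances $\sum_z(\sqrt{p(z)}-\sqrt{p'(z)})^2$ between their full laws and between their observed data laws. Up to absolute constants, the reciprocal of a squared Hellinger distance is the sample size needed to distinguish the two laws. The ratio $H^2_{\rm obs}/H^2_{\rm full}$ thus measures the fraction of information retained.

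**Theorem 2.** *Fix a design $\lambda$, a graph $\mathcal D$ and $\varepsilon>0$. Consider the laws in the stable model for $\mathcal D$ under which the probability of completing all items is at least $1/(1+\varepsilon)$ for every $\mathbf x$. Over pairs of distinct such laws,*
$$\frac{\rho(\lambda,\mathcal D)}{(1+\varepsilon)^2(1+\sqrt\varepsilon)^4}\ \le\ \inf\frac{H^2_{\rm obs}}{H^2_{\rm full}}\ \le\ \rho(\lambda,\mathcal D).$$

The factor between the bounds does not depend on $n$, the graph or the state spaces, and it tends to one as $\varepsilon\to0$. Hence $\rho_d(\lambda)$ is the guaranteed efficiency, under rare dropout, of a design that is fixed before a graph in $\mathfrak D_{n,d}$ is specified. Two laws with different graphs can be compared by applying the theorem to the union of their graphs.

The identifying designs of Corollary 1 are only required to have positive coverage. We next ask what a prescribed coverage costs.

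**Definition 3.** $K(n,d,t)$ is the smallest size of a design on $n$ items with $\rho_d\ge t$. The orders may have unequal probabilities.

**Theorem 3.** *Fix $d\ge2$ and $t>0$. As $n\to\infty$,*
$$K(n,d,t)=\begin{cases}\Theta(\log\log n)&\text{if }t<2^{-d},\\ \Theta(\log n)&\text{if }2^{-d}\le t<1/(d+1).\end{cases}$$
*At the optimal coverage, $n-d+1\le K(n,d,1/(d+1))\le n^{d+1}$ for all $n\ge d+2$.*

For example, take $d=2$. Coverage $0.249$ needs only a constant factor more orders than identification itself. Coverage $1/4$ needs exponentially more than that, and coverage $1/3$ needs at least $n-1$ orders.

Below the threshold, the proof is a quantitative version of the Hajnal–Spencer construction. Strictly above it, the lower bound follows from a halving argument that Girão et al. (2024, Lemma 2.1) use for partial shattering. A factor of order $2^d$ also appears in the bounds of Kierstead (1996) on $N(n,d+1)$. Min-wise independence asks for accurate probabilities for sets of *all* sizes up to $d+1$. For that stronger requirement, rank arguments give logarithmic lower bounds in the approximate case (Alon et al., 2007) and polynomial ones in the exact case (Itoh et al., 2003). Our bound at $1/(d+1)$ is an argument of the same kind.

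The critical value $t=2^{-d}$ is the hardest case, because halving gives no contradiction there. One might expect an intermediate rate, such as the rate $\sqrt{\log n}$ that Girão et al. found for partial shattering. We rule this out by assigning non-overlapping self-dual cones to many of the items, and showing that such cones cannot be too narrow.

## 6 Identifiability Lost under Order Effects

In the free model, the orders still share the target law and the dependence graph. One might hope that this suffices when enough orders are used. It does not, even for very sparse graphs.

**Theorem 4.** *For $n\ge3$ binary items, there are two graphs in $\mathfrak D_{n,1}$, and a target law and dropout odds in the free model for each, such that the observed data laws agree under every design but the distributions of $X_1^{(1)}$ differ.*

Thus no design identifies the target law in the union of the free models over $\mathfrak D_{n,1}$, whereas two orders suffice under proportional odds. Taking the union of the two graphs gives a single known graph in $\mathfrak D_{n,2}$ for which no design identifies the target law in the free model.

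## 7 Discussion

Under proportional dropout odds, the obstruction created by self-censoring paths extends to every design with fewer than $N(n,d+1)$ orders when the graph is an unknown member of $\mathfrak D_{n,d}$, and this number cannot be increased. The lower bound holds already in the stable model, and so in every model that contains it.

The positive results require that the order can be chosen and does not change the true values. They do not apply to repeated measurements of a process over time. They also exclude direct self-censoring, since a loop has coverage zero under every design. We have assumed finite state spaces and an unrestricted target law, and known independences among the variables could reduce the number of orders needed.

Two questions remain open here. The first is the exponent of $n$ at the optimal coverage in Theorem 3. The second is to characterize the graphs for which some design identifies the target law in the free model.

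## Appendix A. Proofs for Section 4

Define
$$q_\sigma(\mathbf x)=\frac{p(\mathbf x)}{\prod_j(1+o_{j\sigma}(\mathbf x))},\qquad w_{i\sigma}(\mathbf x)=\prod_{j\text{ after }i\text{ in }\sigma}(1+o_{j\sigma}(\mathbf x)).$$
Then $q_\sigma(\mathbf x)$ is the probability of a complete record $\mathbf x$ given $\Sigma=\sigma$, and
$$p(\mathbf x,R_i=1\mid\sigma)=q_\sigma w_{i\sigma},\qquad p(\mathbf x,\text{stop at }i\mid\sigma)=q_\sigma w_{i\sigma}o_{i\sigma}.\tag{1}$$
The observed data law given $\sigma$ is determined by the *response margins*
$$p(\mathbf x_{\operatorname{pre}_\sigma(j)\cup\{j\}},R_j=1\mid\sigma),\qquad j\in[n],\tag{2}$$
because the probability of an incomplete record is obtained by subtraction from two consecutive margins, or from $1$ and the first margin.

**Proof of Theorem 1.** Clearly 1 implies 2. It suffices to prove that 3 implies 1 for the proportional models and that 2 implies 3 for the stable models.

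*3 implies 1.* Take two laws with the same observed data law, possibly with different graphs. Primes mark the quantities of the second. Fix $i$, and choose orders $\sigma$ and $\tau$ such that
$$P_i\subseteq S:=\operatorname{pre}_\sigma(i),\qquad P_i'\subseteq T:=\operatorname{pre}_\tau(i).$$
By (1), under either law,
$$\frac{p(\mathbf x_S,\text{stop at }i\mid\sigma)}{p(\mathbf x_S,R_i=1\mid\sigma)}=E[o_{i\sigma}\mid\mathbf x_S,R_i=1,\sigma].$$
The left side is observed, so it is the same for both laws. This identity and its analogue for $\tau$ give
$$c_{i\sigma}g_i=c'_{i\sigma}E'[g_i'\mid\mathbf x_S,R_i=1,\sigma],\qquad c'_{i\tau}g_i'=c_{i\tau}E[g_i\mid\mathbf x_T,R_i=1,\tau].\tag{3}$$

The two expectations use different measures. We need only that averaging with positive weights contracts ratios, an idea going back to Birkhoff (1957). Fix the value of $\mathbf x_{S\cap T}$. On this slice, let $\Delta$ be the ratio of the largest to the smallest value of $g_i$, and define $\Delta'$ likewise for $g_i'$.

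On the slice, $g_i'$ is a function of $\mathbf x_{T\setminus S}$, and the first expectation in (3) gives positive weight to each value of $\mathbf x_{T\setminus S}$. Hence $\Delta\le\Delta'$, with strict inequality if $\Delta'>1$. The second equation gives $\Delta'\le\Delta$. Therefore $\Delta=\Delta'=1$. The first equation now reads $c_{i\sigma}g_i=c'_{i\sigma}g_i'$ on every slice, so $g_i/g_i'$ is constant.

It follows that $o_{i\sigma}/o'_{i\sigma}$ is constant in $\mathbf x$ for every item and every order. Now fix any order $\sigma$. The complete records give $q_\sigma=q'_\sigma$. Proceed backwards through the items, and suppose that the odds agree for all items after $i$. Then $w_{i\sigma}=w'_{i\sigma}$. The probability $\sum_{\mathbf x}q_\sigma w_{i\sigma}o_{i\sigma}$ of stopping at $i$ is observed, so the constant $o_{i\sigma}/o'_{i\sigma}$ equals one. By induction all odds agree, and by (1) so do the full laws.

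*2 implies 3.* Let $i$ be any item with $P_i\ne\emptyset$. For each $j$, let $\chi_j$ equal $1$ and $-1$ at two chosen values of $x_j$ and $0$ elsewhere. Put $\chi(\mathbf x)=\prod_{j\in P_i}\chi_j(x_j)$, and let $u$ be the uniform probability mass. For $|\theta|<1$, $0<\delta<1$ and $\eta>0$, define a stable law by
$$p_\theta(\mathbf x)=u\,(1+\delta\theta\chi(\mathbf x)),\qquad g_i=\frac{\delta}{1-\delta}(1+\theta\chi),\qquad g_j=\eta\quad(j\ne i).\tag{4}$$
Then $p_\theta/(1+g_i)=(1-\delta)u$. In every order, the response margins (2) of $i$ and of all later items are therefore free of $\theta$.

Suppose that condition 3 fails, and choose $\mathcal D$ and $i$ with $\rho(i,P_i)=0$. In particular $P_i\neq\emptyset$. The response margin of an item before $i$ is a constant multiple of a margin of $p_\theta$ on a subset of $\operatorname{pre}_\sigma(i)$. That subset omits a member of $P_i$, so $\chi$ sums to zero. Thus the observed data law is free of $\theta$, while the target law is not. ∎

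**Proof of Corollary 1.** Part 2 is Theorem 1 together with the definition of $N(n,d+1)$.

For part 1, say that $\sigma$ *covers* $i$ if $P_i\subseteq\operatorname{pre}_\sigma(i)$. The items covered by one order induce an acyclic subgraph. Conversely, a set that induces an acyclic subgraph is covered by listing all other items first and then the set in topological order. So the least number of orders covering all items is the dichromatic number.

For the last claim, colour the items one at a time with $d+1$ colours, giving each a colour different from those of its already coloured parents. In any directed cycle, the item coloured last differs in colour from its parent on the cycle. Each colour class is therefore acyclic. ∎

## Appendix B. Proof of Theorem 2

Write $\rho=\rho(\lambda,\mathcal D)$.

*Upper bound.* Merging outcomes cannot increase the Hellinger distance, which settles the case $\rho=1$. Otherwise choose $i$ with $\rho(i,P_i)=\rho$, so that $P_i\neq\emptyset$. Compare $\theta=0$ and $\theta=1/2$ in (4). For small $\delta$ and $\eta$, both laws satisfy the completion condition.

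In the limit $\eta=0$, complete records have mass $(1-\delta)u$ and stopping at $i$ has mass $\delta u(1+\theta\chi)$. Given any order, the squared distance between the full laws is then
$$h=\delta\sum_{\mathbf x}u\big(\sqrt{1+\chi/2}-1\big)^2>0.$$
The squared distance between the observed data laws is $h$ if the order covers $i$, and zero otherwise. By continuity, $H^2_{\rm obs}/H^2_{\rm full}\to\rho$ as $\eta\to0$.

*Lower bound.* In the stable model, $q=q_\sigma$ does not depend on $\sigma$. The completion condition says that $\prod_j(1+g_j)\le1+\varepsilon$. Hence $\sum_jg_j\le\varepsilon$ and $1\le w_{i\sigma}\le1+\varepsilon$, and likewise for the primed law. Define
$$a(\mathbf x)=|\sqrt q-\sqrt{q'}|,\qquad b(\mathbf x)=\Big(q\sum_j\big(\sqrt{g_j}-\sqrt{g_j'}\big)^2\Big)^{1/2},$$
and let $\alpha^2=\sum_{\mathbf x}a^2$ and $\beta^2=\sum_{\mathbf x}b^2$. The result follows from the two inequalities
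$$H_{\rm full}\le(1+\varepsilon)(1+\sqrt\varepsilon)\sqrt{\alpha^2+\beta^2},\tag{5}$$
$$\sqrt{\alpha^2+\rho\beta^2}\le(1+\sqrt\varepsilon)H_{\rm obs}.\tag{6}$$

To prove (5), write $w=w_{i\sigma}$. The mean value theorem and the Cauchy–Schwarz inequality give
$$|\sqrt w-\sqrt{w'}|\le\frac{\sqrt{1+\varepsilon}}2|\log w-\log w'|\le\frac{\sqrt{1+\varepsilon}}2\sum_j|g_j-g_j'|\le\sqrt{\varepsilon(1+\varepsilon)}\,\frac b{\sqrt q}.$$
Consequently
$$|\sqrt{qw}-\sqrt{q'w'}|\le\sqrt{1+\varepsilon}\,(a+\sqrt\varepsilon\,b)\le(1+\varepsilon)\sqrt{a^2+b^2}.$$
By (1), $H_{\rm full}^2$ is $\alpha^2$ plus the sum over $\sigma,i,\mathbf x$, with weights $\lambda(\sigma)$, of the squares of
$$\sqrt{qwg_i}-\sqrt{q'w'g_i'}=\sqrt{qw}\,\big(\sqrt{g_i}-\sqrt{g_i'}\big)+\sqrt{g_i'}\,\big(\sqrt{qw}-\sqrt{q'w'}\big).$$
The weighted sum of squares of the first terms is at most $(1+\varepsilon)\beta^2$. That of the second terms is at most $\varepsilon(1+\varepsilon)^2(\alpha^2+\beta^2)$. The triangle inequality gives (5).

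To prove (6), consider the events
$$F=\{\Sigma=\sigma,\ \mathbf X_S=\mathbf x_S,\ R_i=1\},$$
indexed by the triples $(\sigma,i,\mathbf x_S)$ such that $\sigma$ covers $i$ and $S=\operatorname{pre}_\sigma(i)$. Let $Q_F$ and $Q_F'$ be their probabilities. Both $g_i$ and $g_i'$ are constant on $F$. Since $F$ contains all complete records that agree with $\sigma$ and $\mathbf x_S$,
$$\sum_FQ_F\big(\sqrt{g_i}-\sqrt{g_i'}\big)^2\ge\rho\beta^2.\tag{7}$$
We decompose
$$\sqrt{Q_F}\,\big(\sqrt{g_i}-\sqrt{g_i'}\big)=\Big(\sqrt{Q_Fg_i}-\sqrt{Q_F'g_i'}\Big)-\sqrt{g_i'}\,\Big(\sqrt{Q_F}-\sqrt{Q_F'}\Big).$$
Here $Q_Fg_i$ is the probability of the observed record with order $\sigma$ and values $\mathbf x_S$ that stops at $i$. These records are distinct and incomplete. The squares of the first terms, together with $\alpha^2$, therefore sum to at most $H^2_{\rm obs}$.

Each $F$ is a union of observed records $z$, so
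$$\Big(\sqrt{Q_F}-\sqrt{Q_F'}\Big)^2\le\sum_{z\in F}\big(\sqrt{p(z)}-\sqrt{p'(z)}\big)^2.$$
A record $z$ lies in at most one event $F$ for each $i$. The corresponding values $g_i'$ can all be evaluated at a single $\mathbf x$ consistent with $z$, so their sum is at most $\varepsilon$. The squares of the second terms thus sum to at most $\varepsilon H^2_{\rm obs}$. The triangle inequality and (7) give (6). ∎

## Appendix C. Proof of Theorem 3

### C.1 Upper bounds

Let $t<2^{-d}$. Label the items by distinct strings in $\{0,1\}^L$, where $L=\lceil\log_2n\rceil$. For $z\in\{0,1\}^L$, sort the items $i$ by the lexicographic order of $i\oplus z$. Item $i$ follows item $j$ exactly when $z_\ell\ne i_\ell$, where $\ell$ is the first coordinate at which $i$ and $j$ differ.

The event that $i$ follows $d$ given items therefore prescribes at most $d$ coordinates of $z$, consistently. For uniform $z$ it has probability at least $2^{-d}$, and there are at most $(2L)^d$ different such events. Draw $k$ independent uniform strings and use the empirical distribution of their orders. By Hoeffding's inequality,
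$$\Pr(\rho_d<t)\le(2L)^d\exp\big(-2k(2^{-d}-t)^2\big),$$
which is less than one for some $k=O(\log\log n)$.

For $t<1/(d+1)$, draw $k$ independent uniform orders instead. The failure probability is at most $n^{d+1}\exp(-2k(1/(d+1)-t)^2)$, so $k=O(\log n)$ suffices.

For $t=1/(d+1)$, consider the vector $(\rho(i,A))_{|A|=d,\,i\notin A}$ of the uniform design. It has $n\binom{n-1}d$ coordinates and is a convex combination of the vectors of single orders. By Carathéodory's theorem, at most $n\binom{n-1}d+1\le n^{d+1}$ orders give the same vector.

### C.2 The doubly logarithmic lower bound

This part is the classical argument. Any sequence of $m^2+1$ distinct numbers has a monotone subsequence of length $m+1$ (Erdős and Szekeres, 1935). Suppose that a design has size $k$ and that $n>2^{2^{k-1}}$. List the items in the first order and apply this fact to each of the other $k-1$ orders in turn. We obtain three items with the same middle item in every order. That item never follows both of the others, so $\rho_d=0$. Positive coverage thus requires $k\ge1+\log_2\log_2n$.

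### C.3 The logarithmic lower bound

We first reduce the problem to $d=2$. The separated sets in the following proof are constructed as in Girão et al. (2024, Lemma 2.1).

**Lemma 1.** *Suppose that a design of size at most $k$ on $m$ items has $\rho_d\ge t>0$, and that $s=\lfloor m/2^k\rfloor\ge d\ge2$. Then some design of size at most $k$ on $s$ items has $\rho_{d-1}\ge2t$.*

*Proof.* List $k$ orders containing the support of the design. Let $A$ and $B$ consist of the first $s2^{k-1}$ and the next $s2^{k-1}$ items of the first order. Scan the second order until half of one of these sets has appeared. Keep that half, and keep equally many items of the other set that have not yet appeared. Repeat for each remaining order. In the end $|A|=|B|=s$, and in every order one set lies entirely before the other.

By symmetry, assume that $A$ follows $B$ with probability $v\le1/2$. Take $i\in A$, a set $J\subseteq A\setminus\{i\}$ of size $d-1$, and $b\in B$. Then
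$$t\le\rho(i,J\cup\{b\})=\lambda\{A\text{ follows }B\text{ and }i\text{ follows }J\}.$$
Hence $v>0$. Conditioning on the event that $A$ follows $B$, and restricting the orders to $A$, gives a design with $\rho_{d-1}\ge t/v\ge2t$. ∎

For a subset $C$ of a Euclidean space, let $C^*=\{y:\langle y,z\rangle\ge0\text{ for all }z\in C\}$. If $C=C^*$, then $C$ is a *self-dual cone*. Its *solid angle* is the fraction of the volume of a ball centred at the origin that lies in $C$.

Write $|\cdot|$ for volume and $\kappa_m$ for the volume of the unit ball of $\mathbb R^m$. Let $B\subset\mathbb R^m$ be a convex body with the origin in its interior, and let $B^\circ=\{y:\langle y,z\rangle\le1\text{ for all }z\in B\}$ be its polar. We use two published results.

- There is an absolute constant $\gamma_0\in(0,1]$ such that $|B|\,|B^\circ|\ge\gamma_0^{2m}\kappa_m^2$ (Bourgain and Milman, 1987; see Kuperberg, 2008, for the statement without central symmetry).
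- If the centroid of $B$ is the origin, then $|B\cap(-B)|\ge2^{-m}|B|$ (Milman and Pajor, 2000).

**Lemma 2.** *Every self-dual cone in a $k$-dimensional Euclidean space has solid angle at least $\gamma^k$, where $\gamma=\gamma_0/6$.*

Bezdek (2022, Remark 2.16 and Conjecture 2.17) records a bound of Schramm that decays like $k^{-k/2}$ up to exponential factors, and conjectures that the minimum is $2^{-k}$. We need an exponential bound, so we derive one.

*Proof.* For $k=1$ the solid angle is $1/2$. Let $k\ge2$ and $C=C^*$. The cone $C$ is closed and convex and contains no line. It has nonempty interior, since otherwise $C^*$ would contain a line.

For $e\in C$, put $\varphi(e)=\int_C\exp(-\langle e,y\rangle)\,dy$. This function is finite and smooth in the interior of $C$, and lower semicontinuous by Fatou's lemma. It is infinite on the boundary. Indeed, a boundary point $e$ is orthogonal to some nonzero $y_0\in C$, and the integrand does not change when a ball in $C$ is translated along $y_0$.

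Hence $\varphi$ attains its minimum over the unit vectors of $C$ at an interior point $e$, where its gradient is parallel to $e$. Let
$$B=\{w\in e^\perp:e+w\in C\}.$$
This is a convex body in $e^\perp$ with the origin in its interior, and $C$ is the cone generated by $e+B$. Substituting $y=s(e+w)$ gives
$$-\nabla\varphi(e)=k!\int_B(e+w)\,dw.$$
So the centroid of $B$ is the origin.

By self-duality, $w\in B$ if and only if $1+\langle w,w'\rangle\ge0$ for all $w'\in B$. Thus $B=-B^\circ$. The two cited inequalities now show that $B_0=B\cap(-B)$ satisfies
$$|B_0|\ge(\gamma_0/2)^{k-1}\kappa_{k-1}.$$
For $w\in B_0$, taking $w'=-w$ gives $\|w\|\le1$. The convex hull of the origin and $e+B_0$ therefore lies both in $C$ and in the ball of radius $\sqrt2$. Its volume is $|B_0|/k$. Since $\kappa_k\le2\kappa_{k-1}$ and $k\le 2^k$, the solid angle is at least
$$\frac{(\gamma_0/2)^{k-1}}{2k\,2^{k/2}}\ge(\gamma_0/6)^k.\qquad∎$$

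The next lemma is a packing argument in the spirit of the bound of Danzer and Grünbaum (1962) on point sets without obtuse angles.

**Lemma 3.** *If a design of size $k$ on $m\ge3$ items has $\rho_2\ge1/4$, then $m\le(2^k+1)\gamma^{-k}$.*

*Proof.* Give the space of real functions on the $k$ orders the inner product $\langle f,f'\rangle=\sum_\sigma\lambda(\sigma)f(\sigma)f'(\sigma)$. For distinct items $a,b$, let $v_{ab}(\sigma)$ be $1$ if $a$ follows $b$ and $-1$ otherwise. Put $\mu_{ab}=\langle v_{ab},1\rangle=-\mu_{ba}$. For distinct $a,b,c$,
$$1\le4\rho(a,\{b,c\})=1+\mu_{ab}+\mu_{ac}+\langle v_{ab},v_{ac}\rangle.\tag{8}$$

We first find a large set of items on which all $\mu_{ab}$ vanish. If $v_{ac}=v_{bc}$, then $a$ and $b$ always lie on the same side of $c$, and
$$\tfrac12\le\rho(a,\{b,c\})+\rho(b,\{a,c\})=\lambda\{a\text{ follows }c\}=\tfrac12(1+\mu_{ac}).$$
For fixed $c$, the items $a$ with $\mu_{ac}<0$ therefore have distinct vectors $v_{ac}$. At most $2^{k-1}$ sign vectors have negative mean. So the graph that joins $a$ and $c$ when $\mu_{ac}\ne0$ has at most $m2^{k-1}$ edges, and its average degree is at most $2^k$. By Turán's theorem, it has an independent set $U$ with $|U|\ge m/(2^k+1)$.

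Fix $a\in U$. By (8), the vectors $v_{ab}$ with $b\in U\setminus\{a\}$ have pairwise nonnegative inner products. By Zorn's lemma, they belong to a maximal set $C_a$ with this property. We have $C_a\subseteq C_a^*$, and adding any member of $C_a^*$ preserves the property. Hence $C_a=C_a^*$ (cf. Barker and Foran, 1976).

For distinct $a,b\in U$, the cone $C_a$ contains $v_{ab}$ and the cone $C_b$ contains $-v_{ab}$. By self-duality, the two cones lie on opposite sides of the hyperplane $v_{ab}^\perp$. The solid angles of the cones $C_a$ thus sum to at most one, and Lemma 2 gives $|U|\le\gamma^{-k}$. ∎

Now suppose that a design of size $k$ on $n$ items has $\rho_d\ge2^{-d}$. Let $m=\lfloor n/2^{k(d-2)}\rfloor$. If $m>d$, then $d-2$ applications of Lemma 1 give a design of size at most $k$ on $m$ items with $\rho_2\ge1/4$, and Lemma 3 applies. In either case,
$$n<2^{k(d-2)}\big(d+1+(2^k+1)\gamma^{-k}\big).$$
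Thus $k=\Omega(\log n)$ for fixed $d$.

### C.4 The lower bound at optimal coverage

Let $n\ge d+2$ and $\rho_d=1/(d+1)$. The $d+1$ probabilities of coming last within a set of $d+1$ items sum to one, so all of them equal $1/(d+1)$.

Choose an item $a$ that is last among all $n$ items with probability at most $1/n$, and a set $J$ of $d-2$ other items. For each of the remaining $n-d+1$ items $b$, let $f_b$ be the indicator that $a$ follows $J\cup\{b\}$. With the inner product of Lemma 3, $\langle f_b,f_c\rangle=1/(d+1)$ for $b\ne c$, and hence $\langle f_b,f_b\rangle\ge1/(d+1)$.

If equality held for some $b$, then $f_b\le f_c$ for all $c$. Item $a$ would then be last with probability $1/(d+1)>1/n$, a contradiction. The Gram matrix of the $f_b$ is therefore a positive diagonal matrix plus a positive multiple of the all-ones matrix. It is positive definite, so the $f_b$ are linearly independent and the design has size at least $n-d+1$. This completes the proof of Theorem 3. ∎

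## Appendix D. Nonidentifiability Construction for Theorem 4

First let $n=3$, with values in $\{-1,1\}$. Under $p$, the variable $X_1^{(1)}$ is uniform. Given $X_1^{(1)}$, the other two variables are independent, and each equals $X_1^{(1)}$ with probability $3/4$. Define
$$r(x)=1+\frac x4,\qquad f(x)=1+\frac x2,\qquad h(x)=\frac{16}{15}\Big(1-\frac x2\Big).$$
The second target law is $p'(\mathbf x)=r(x_1)p(\mathbf x)$. The probability of $X_1^{(1)}=1$ is $1/2$ under $p$ and $5/8$ under $p'$. Under both laws,
$$E[f(X_2^{(1)})\mid x_1]=r(x_1),\qquad E[h(X_3^{(1)})\mid x_1]=1/r(x_1).\tag{9}$$

The table gives the doubled response probabilities $(2\pi_{1\sigma},2\pi_{2\sigma},2\pi_{3\sigma})$. All entries lie strictly between $0$ and $2$.

| Order $\sigma$ | First law | Second law |
|---|---|---|
| $123$ | $(1,\ r(x_1),\ 1)$ | $(h(x_3),\ 1/h(x_3),\ 1)$ |
| $132$ | $(f(x_2),\ 1,\ r(x_1))$ | $(1,\ 1,\ f(x_2))$ |
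| $213,\ 231$ | $(1,\ r(x_1),\ 1)$ | $(1,\ 1,\ 1)$ |
| $312,\ 321$ | $(1,\ 1,\ r(x_1))$ | $(1,\ 1,\ 1)$ |

The first law has $P_1=\{2\}$ and $P_2=P_3=\{1\}$. The second has $P_1'=P_2'=\{3\}$ and $P_3'=\{2\}$. Both graphs belong to $\mathfrak D_{3,1}$. We check that the response margins (2) agree in every order.

- In the order $123$, the margin of item 1 is $p(x_1)/2$ under both laws by (9). The mass of $\mathbf x$ among those who respond to the first two items is $p(\mathbf x)r(x_1)/4$ under both.
- In the order $132$, the margin of item 1 is $p(x_1)r(x_1)/2$ under both laws by (9). The mass of $\mathbf x$ among those who respond to the first two items is $p(\mathbf x)r(x_1)f(x_2)/4$ under both.
- In the other four orders, the mass of $\mathbf x$ among those who respond to the first item is $p(\mathbf x)r(x_1)/2$ under both laws.

In each case, all subsequent response probabilities equal $1/2$ under both laws, so the remaining margins agree as well.

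For $n>3$, add independent uniform binary items with response probability $1/2$, and apply the table according to the relative order of items 1, 2 and 3. The added items multiply each response margin by the same constant under both laws. The observed data laws therefore agree in every order, and hence under every design. ∎
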